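# Logit Learning by Plain Averages in Extensive-Form Games with Simultaneous Moves

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider repeated extensive-form games in which players value each move by the plain average of the payoffs it has produced. Castiglione and Arslan proved that logit learning converges to a perturbed subgame perfect equilibrium when these averages are replaced by importance-weighted estimates, assumed to be bounded. They expected the same for plain averages. We prove almost sure convergence with plain averages when the logit response is supplemented by a floor on move probabilities, which binds in only finitely many rounds. The result holds at every temperature, needs no boundedness or genericity assumption, and allows private signals and any number of simultaneous movers. Without the floor, convergence still has positive probability, but it is not always almost sure. In matching pennies with additional strictly dominated moves, the strategies can cycle forever.**

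## I. INTRODUCTION

The theory of learning in games is best developed for the normal form [1]. A game tree usually has far more strategies than moves, so it is natural to let a player attach a *valuation* to each move. The simplest valuation is the average payoff of the rounds in which the move was made. For games with perfect information, Jehiel and Samet [2] show that nearly greedy play against these averages approaches the subgame perfect equilibrium, assumed unique. Laslier and Walliser [3] obtain convergence for proportional reinforcement.

Our starting point is the work of Castiglione and Arslan [4], who allow simultaneous moves and choose moves by a logit response with temperature $\lambda$. Their Theorem 1 gives almost sure convergence to a perturbed subgame perfect equilibrium. It requires that at most two players move at each node, that two such players have identical or opposite payoffs in the subgame, and that perturbed equilibria be finite in number. The theorem concerns a *modified* rule, based on [5], which divides each update by the probability of the chosen move. The resulting valuations are assumed to stay bounded. Remark 2 of [4] anticipates a counterpart for the *logit learning rule*, which uses plain averages.

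The closest work on plain averages is by Bravo [6], who derives the mean differential equation for normal-form games. He obtains convergence, almost surely or with positive probability, when $\lambda$ is large relative to the players' influence on each other's payoffs. Results at low temperature typically use importance weights [5], [7], [8], or a separate strategy that is updated more slowly than the valuations [9], [10], [11]. The bias of plain averages under simultaneous moves is studied for tree search in [12]. The reference [14] finds cycles of average valuations for a single decision maker who pools different situations into one valuation.

In this paper, we keep the plain averages and add one safeguard: the probability of a move may not fall below a fixed fraction of its past frequency. Our main result is almost sure convergence for every $\lambda>0$, in a larger class of games than that of [4]. After finitely many rounds the safeguard is inactive, and the players follow the logit learning rule exactly. We also show that the logit learning rule alone can fail in a zero-sum game, which answers the convergence question in Remark 2 of [4] in the negative.

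Tying play to one's own past frequencies is an idea found in Smooth UCT [13]. Our Lyapunov functions adapt those of [15], [16] for perturbed best responses. The additional work lies in controlling the floor and the bias of the averages.

Section II describes the model and the rules, and Section III states the results. Section IV presents the game in which logit learning cycles. Section V concludes, and all proofs are in the Appendix.

*Notation:* $\mathcal P(A)$ is the set of probability distributions on a finite set $A$, and $x\cdot y$ is the Euclidean inner product. Other operations on vectors are componentwise.

## II. SETUP AND MOTIVATION

### A. Stage Game

We use the model of [4], with private signals added. The stage game $G$ has a finite set $I$ of players and a finite tree with non-terminal nodes $N$ and terminal nodes $Z$. Player $i$ receives $f^i(z)$ at $z\in Z$.

At a node $n\in N$, nature draws a move $m^0$ from a fixed distribution with full support on a finite set, possibly a singleton. Each player $i$ in a set $I(n)$ knows $n$, observes a signal $s_n^i(m^0)$, and chooses $m^i\in M^i(n)$. These choices are simultaneous. With $m=(m^i)_{i\in I(n)}$, the pairs $(m^0,m)$ are identified with the immediate successors of $n$. Constant signals give the model of [4].

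An *agent* at $n$ is a triple $h=(i,n,s)$, where $s$ is a signal that $i\in I(n)$ receives at $n$ with probability $w_h>0$. A joint strategy $\sigma$ assigns $\sigma(h)\in\mathcal P(M^i(n))$ to every agent.

The *node game* at $n$ under $\sigma$ is the one-shot game at $n$ whose payoff $U^i(m^0,m)$ is player $i$'s expected payoff under $\sigma$ from the successor $(m^0,m)$ onward. It depends only on the part of $\sigma$ below $n$. If the agents at $n$ use mixed moves $x=(x^h)$, then $u^h_a(x)$ denotes the expected payoff of move $a$ to agent $h$ in this game, given the agent's signal.

For $\lambda>0$, let $\beta^\lambda_a(Q)=e^{Q_a/\lambda}/\sum_b e^{Q_b/\lambda}$.

*Definition 1:* A *perturbed equilibrium* of a node game is a profile $x$ with $x^h=\beta^\lambda(u^h(x))$ for all $h$. A joint strategy $\sigma$ is a *$\lambda$-perturbed subgame perfect equilibrium* if, at every node, it is a perturbed equilibrium of the node game under $\sigma$.

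This is the logit agent equilibrium of [17]. For constant signals, it is Definition 3 of [4].

### B. Repeated Game and Learning Rules

The stage game is played in rounds $t=1,2,\dots$. Let $\bar f_t(h,a)$ be the player's average payoff over the rounds before $t$ in which agent $h$ chose $a$. It has an arbitrary fixed value until $a$ is first chosen. Let $p_t(h)$ be the empirical distribution of the agent's moves before round $t$, taken to be uniform until the agent first moves.

The *logit learning rule* $\bar\Sigma^\lambda$ of [4] is
$$\sigma_t(h)=\beta^\lambda(\bar f_t(h,\cdot)).$$

The difficulty with this rule is that each move is judged mainly on the rounds in which it was likely to be chosen. If the players shift their probabilities together, different moves are judged against different behavior of the opponents. Importance weights cancel this bias. Alternatively, the bias should be of second order if all players stay close to their past frequencies.

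This suggests the following response. For $\delta\in(0,1]$, let
$$\beta^{\lambda,\delta}_a(Q,p)=\max\{(1-\delta)p_a,\ e^{(Q_a-\nu)/\lambda}\},\tag{1}$$
where $\nu$ is the unique number for which these entries sum to one. The *floored logit learning rule* $\bar\Sigma^{\lambda,\delta}$ is
$$\sigma_t(h)=\beta^{\lambda,\delta}(\bar f_t(h,\cdot),p_t(h)).$$

It uses only the counts and averages that $\bar\Sigma^\lambda$ already stores. The response (1) equals $\beta^\lambda(Q)$ whenever $\beta^\lambda(Q)\ge(1-\delta)p$. In particular, $\bar\Sigma^{\lambda,1}=\bar\Sigma^\lambda$.

## III. MAIN RESULTS

We first state the convergence theorem and then examine what remains of it without the floor. Throughout, all players use the same rule.

We distinguish two types of node games.

1) A node game is of *potential type* if there is a function $\phi(m^0,m)$ such that $U^i-\phi$ does not depend on $m^i$, for each $i\in I(n)$.

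2) It is of *zero-sum type* if there are functions $A^i(m^0,m^i)$ and $A^{ij}(m^0,m^i,m^j)=-A^{ji}(m^0,m^j,m^i)$ such that $U^i-A^i-\sum_{j\in I(n)\setminus\{i\}}A^{ij}$ does not depend on $m^i$, for each $i\in I(n)$.

A node game with at most one mover is of both types.

Let $\mathcal H^\lambda$ be the class of games in which every node game is of one of these types whenever the subgames below the node are played according to $\lambda$-perturbed subgame perfect equilibria. The type may vary from node to node. This class contains the class $\mathcal G^\lambda$ of Theorem 1 in [4]. Put
$$K=\max_{n\in N}|I(n)|,\qquad \Delta=\max_{i\in I}\ \max_{z,z'\in Z}\,(f^i(z)-f^i(z')).$$

**Theorem 1:** Let $\lambda>0$, $G\in\mathcal H^\lambda$, and
$$0<\delta\le\tfrac12,\qquad 8K^2\Delta\,\delta\le\lambda .\tag{2}$$
Under $\bar\Sigma^{\lambda,\delta}$, the following hold almost surely.

1) The strategies $\sigma_t$ converge to a $\lambda$-perturbed subgame perfect equilibrium $\sigma$ of $G$.

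2) For all sufficiently large $t$, every agent plays $\sigma_t(h)=\beta^\lambda(\bar f_t(h,\cdot))$.

3) If all node games under $\sigma$ are of zero-sum type, then $|\sigma_t-\sigma|=O(t^{-\gamma})$ for every $\gamma\in(0,1/2)$.

*Remark 1:* Condition (2) does not involve the depth of the tree or the numbers of moves and signals. Neither Assumption 1 of [4] nor its finiteness condition is imposed. Plain averages are automatically bounded, and finiteness follows from a theorem of Ax (Lemma 2).

The next two results concern the logit learning rule itself.

**Theorem 2:** Let $\lambda>0$, and let the players use $\bar\Sigma^\lambda$.

1) If $G\in\mathcal H^\lambda$, then with positive probability $\sigma_t$ converges to a $\lambda$-perturbed subgame perfect equilibrium.

2) Suppose that $K\le2$ and that, wherever two players move, their signals are constant and their payoffs sum to zero throughout the subgame. Let $\sigma$ be a $\lambda$-perturbed subgame perfect equilibrium such that
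$$\max_a\sigma(h)_a\le2\min_a\sigma(h)_a$$
for every agent at a node with two movers. Then $\sigma_t\to\sigma$ almost surely.

Part 2 covers matching pennies and rock-paper-scissors at every temperature. For all small $\lambda$, it also covers every zero-sum matrix game with a unique Nash equilibrium in which each player's largest probability is less than twice the smallest.

**Theorem 3:** For every $\lambda>0$ and $\epsilon\in(0,1/2)$, there is a two-player zero-sum game with a single non-terminal node and the following properties. Player 1 has two moves, each of probability $1/2$ in the unique perturbed equilibrium. Under $\bar\Sigma^\lambda$, with positive probability, the probability $x_t$ of player 1's first move satisfies
$$\liminf_{t\to\infty}x_t<\epsilon,\qquad \limsup_{t\to\infty}x_t>1-\epsilon .$$

*Remark 2:* This game belongs to $\mathcal G^\lambda$. Hence the counterpart of Theorem 1 of [4] for $\bar\Sigma^\lambda$ is false. The floor cannot be deleted from our Theorem 1, and positive probability cannot be replaced by probability one in part 1 of Theorem 2.

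## IV. EXAMPLE

The game in Theorem 3 is matching pennies with stake $\omega$, in which player 2 may also resign in any of $J$ ways at a cost $C$. The payoffs of player 1 are as follows.

| | $+1$ | $-1$ | resign$_1$ | $\cdots$ | resign$_J$ |
|---|---|---|---|---|---|
| $+1$ | $\omega$ | $-\omega$ | $C$ | $\cdots$ | $C$ |
| $-1$ | $-\omega$ | $\omega$ | $C$ | $\cdots$ | $C$ |

The perturbed equilibrium of a zero-sum matrix game is unique [15], so by symmetry player 1 mixes equally in it.

Without resignations, logit learning converges almost surely by Theorem 2. The proof of Theorem 3 takes $C$ and $J$ very large. Resignations are then strictly dominated and rare, but their expected cost is not negligible. Their probability varies with player 2's other valuations. The resulting payments are credited mostly to the move that player 1 currently favors, and they can sustain an oscillation. The equilibrium remains locally stable (Lemma 4), so linearization does not reveal this failure.

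## V. CONCLUSION

With a floor that is used only finitely often, plain averages lead to a perturbed subgame perfect equilibrium in every tree built from potential and zero-sum interactions. Without the floor, strictly dominated moves can destroy almost sure convergence. Our example needs many moves, and we do not know how few suffice. We also leave open whether the logit learning rule can fail in partnership games, and what happens when private information persists across nodes.

## APPENDIX

Dividing payoffs and valuations by $\lambda$, we assume that $\lambda=1$ and write $\beta=\beta^1$. Auxiliary symbols are local to the proof in which they appear.

### A. Preliminaries

We use three facts from [18] about recursions
$$\zeta_{k+1}=\zeta_k+\tfrac1{k+1}\big(F(\zeta_k)+\eta_{k+1}+\rho_k\big),\tag{3}$$
where $F$ is locally Lipschitz on an open set.

**(F1)** Suppose that $\zeta_k$ eventually stays in a compact subset of that set, $\sum_k\eta_k/k$ converges, and $\rho_k\to0$. Then the set of limit points of $\zeta_k$ is compact, connected, invariant and internally chain transitive for $\dot\zeta=F(\zeta)$ [18, Proposition 4.1 and Theorem 5.7].

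**(F2)** Suppose that such a set contains finitely many rest points, and that a continuous function decreases strictly along all nonconstant solutions in it. Then the set is a single rest point [18, Proposition 6.4].

**(F3)** Let $\eta_k$ be bounded martingale differences and let $\rho_k=0$. Suppose that an asymptotically stable periodic orbit has a point each of whose neighborhoods contains $\zeta_k$ with positive probability for arbitrarily large $k$. Then, with positive probability, the set of limit points is that orbit [18, Theorem 7.3].

*Lemma 1:* The number $\nu$ and the vector $x=\beta^{1,\delta}(Q,p)$ are locally Lipschitz in $(Q,p)$. Moreover,
$$x\ge\delta\beta(Q),\qquad \tfrac12|x-p|_1\le\delta,\qquad \sum_{a:\,x_a>(1-\delta)p_a}x_a\ge\delta .$$

*Proof:* Write the sum of the maxima in (1) as a maximum over subsets $B$ of moves. This gives
$$e^{-\nu}=\min_{B\ne\emptyset}\frac{1-(1-\delta)\sum_{a\notin B}p_a}{\sum_{a\in B}e^{Q_a}}\ \ge\ \frac{\delta}{\sum_a e^{Q_a}},$$
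which proves the Lipschitz property and the first inequality. The other two hold because $x-(1-\delta)p$ is nonnegative with total mass $\delta$. ∎

The next lemma is a direct application of Ax's theorem, and we claim no novelty for it. A finiteness result of the same kind, for one decision maker, appears in [14].

*Lemma 2:* Every node game has finitely many perturbed equilibria.

*Proof:* Ax's theorem [19, Theorem 3] implies the following. If $g_1,\dots,g_l$, $l\ge1$, are power series in one variable without constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(g_1,\dots,g_l,e^{g_1},\dots,e^{g_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

Perturbed equilibria correspond to solutions of $Q=u(\beta(Q))$, with $\beta$ applied agent by agent. These form a compact real-analytic set. If it is infinite, it has a non-isolated point. The curve selection lemma [20] then gives a nonconstant analytic curve $Q(s)$, $0\le s<s_0$, in the set.

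The components of $Q(s)-Q(0)$ generate a nonzero free abelian group. Let $g_1,\dots,g_l$ be a basis. Each $e^{Q^h_a(s)}$ lies in the field $\mathbb C(e^{g_1},\dots,e^{g_l})$. Since $u$ is polynomial, the equation $Q=u(\beta(Q))$ puts each $Q^h_a(s)$, and hence each $g_j$, in the same field. Its transcendence degree is at most $l$, a contradiction. ∎

For a node game, consider the following version of the mean equation of [6]:
$$\dot p=x-p,\qquad \dot Q=\frac xp\,(u(x)-Q),\qquad x^h=\beta^{1,\delta}(Q^h,p^h).\tag{4}$$
Here each $p^h$ is a strictly positive probability vector. At a rest point, $x=p>(1-\delta)p$, so the floor is inactive. The rest points are therefore the pairs $(p,u(p))$ with $p$ a perturbed equilibrium.

*Lemma 3:* Let $\delta\in(0,1]$, and suppose that under $\bar\Sigma^{1,\delta}$ the strategies below a node $n$ converge almost surely. Let $u$ be defined by the limiting node game at $n$. Then, almost surely, the set $\Lambda$ of limit points of $(p_t,\bar f_t)$ at $n$ is a compact, connected subset of $\{p>0\}$ that is invariant and internally chain transitive for (4).

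*Proof:* Valuations stay in a fixed bounded interval. By Lemma 1, all move probabilities are at least some constant $\underline x>0$. The martingale strong law then shows that the rounds in which $n$ is visited have positive lower density.

Consider the first $k$ such rounds. Let $y_k(h,a)$ be the number in which $h$ chose $a$, and let $s_k(h,a)$ be the total payoff from these choices, both divided by $w_hk$. Once every move has been used, $\zeta_k=(y_k,s_k)$ satisfies (3) with
$$F(y,s)=(x-y,\ xu(x)-s),\qquad x^h=\beta^{1,\delta}\Big(\frac{s^h}{y^h},\frac{y^h}{\sum_ay^h_a}\Big).$$

Here $\eta_{k+1}$ is the new observation minus its conditional mean on arrival at $n$. It is a bounded martingale difference, so $\sum_k\eta_k/k$ converges almost surely. The error $|\rho_k|$ is at most a constant times the distance of the current strategies below $n$ from their limits.

The strong law gives $\liminf_k y_k(h,a)\ge\underline x$ and $\sum_ay_k(h,a)\to1$. Apply (F1) to each sample path. On the limit set, the substitution $p=y$, $Q=s/y$ turns $\dot\zeta=F(\zeta)$ into (4). ∎

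Call $X=(X^h)$ *tangent* if $\sum_aX^h_a=0$ for all $h$. Payoff terms that do not depend on a player's own move vanish when paired with a tangent vector. In a node game of potential type, the expectation $\Phi(p)$ of $\phi$ therefore satisfies
$$D\Phi(p)X=\sum_hw_h\,X^h\cdot u^h(p)\tag{5}$$
for tangent $X$. In a node game of zero-sum type, the terms $A^i$ do not contribute to $Du$, and the terms $A^{ij}$ cancel in pairs for each $m^0$. Hence
$$\sum_hw_h\,X^h\cdot Du^h(p)X=0 .\tag{6}$$

*Lemma 4:* In a node game of zero-sum type, $F$ is smooth near each rest point, and every eigenvalue of its Jacobian there has real part $-1$.

*Proof:* Near the rest point, $x=\beta(Q)$. In the coordinates $(y,Q)$, the Jacobian is block triangular with diagonal blocks $-\mathrm{Id}$ and $Du\,B-\mathrm{Id}$. Here $B$ is block diagonal with blocks $B^h=\mathrm{diag}(x^h)-x^h(x^h)^\top$. It is symmetric and positive semidefinite, and its range consists of tangent vectors.

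Suppose that $Du\,Bv=\mu v$ with $\mu\neq0$ and $v\ne0$. Then $X=Bv\neq0$, and
$$\mu\sum_hw_h\,\bar v^h\cdot B^hv^h=\sum_hw_h\,\bar X^h\cdot Du^hX .$$
The sum on the left is positive. The right side has real part zero, by (6) applied to the real and imaginary parts of $X$. Thus $\operatorname{Re}\mu=0$. ∎

### B. Proof of Theorem 1

We use backward induction. Suppose that the strategies in the subgames below $n$ converge almost surely to perturbed subgame perfect equilibria. The limiting node game at $n$ is then of potential or zero-sum type.

Let $\Lambda$ be given by Lemma 3. Solutions of (4) in $\Lambda$ are defined and bounded for all positive and negative times. Along them, put
$$r=x/p,\qquad \xi=r-1,\qquad \theta=Q-\nu-\log p,\qquad b=Q-u(p),$$
$$d=u(x)-u(p),\qquad \ell=Du(p)(x-p),\qquad g=rd-\ell .$$
The vector $b$ is the bias of the valuations. We have $r=\max\{1-\delta,e^\theta\}\ge1/2$ and
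$$\dot p=p\xi,\qquad \dot b=g-rb,\qquad \dot Q=r(d-b)=\ell+g-rb .\tag{7}$$

We use the inner product $\langle v,v'\rangle=\sum_hw_h\sum_ap^h_av^h_av'^h_a$ and its norm $\|\cdot\|$. Note that $\xi$ is orthogonal to every vector that is constant across each agent's moves.

*Step 1: We have*
$$|d^h_a|\le\tfrac1{32},\qquad|\ell^h_a|\le\tfrac1{32},\qquad \|g\|\le\tfrac3{32}\|\xi\| .\tag{8}$$

Let $T_h=\frac12|x^h-p^h|_1\le\delta$. Then $x^h-p^h$ is $T_h$ times a difference of two probability vectors. Let $T(m^0)\le K\delta$ be the sum of $T_h$ over the agents who move when nature draws $m^0$.

Fix $m^0$, one of these agents, and a move $a$. Let $\varphi(s)$, $s\in[0,1]$, be the expected payoff of $a$ given $m^0$ when the others use $p+s(x-p)$. Multilinearity gives
$$|\varphi'|\le(K-1)\delta\Delta,\qquad |\varphi''|\le2\Delta T^2 .$$
Since $K-1\le K^2/4$, condition (2) gives the first two bounds in (8).

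By Taylor's formula, $|d^h_a-\ell^h_a|\le K\delta\Delta\,E[T\mid h]$, where the expectation is over $m^0$ given the signal of $h$. The Cauchy–Schwarz inequality gives
$$\sum_hw_hE[T\mid h]^2\le K\,E[T^2]\le K^2\sum_hw_hT_h^2\le\tfrac14K^2\|\xi\|^2 .$$
Thus $\|d-\ell\|\le\frac12K^2\delta\Delta\|\xi\|\le\frac1{16}\|\xi\|$. Since $g=\xi d+(d-\ell)$, the last bound in (8) follows.

*Step 2: On $\Lambda$, we have $r\le3$.*

By (7), $\dot b=r(d-\ell/r-b)$, where $r\ge1/2$ and every component of $d-\ell/r$ is at most $3/32$ in absolute value. If $|b^h_a|>3/32$ at some time, then $b^h_a$ would be unbounded in backward time. Hence $|b^h_a|\le3/32$. If $R$ is the maximum over $\Lambda$ of all components of $r$, it follows that $|\dot Q^h_a|\le R/8$.

Fix an agent and omit its index. The functions $\nu$ and $x$ are Lipschitz in time. At a time when both are differentiable, let $B=\{a:x_a>(1-\delta)p_a\}$. For $a\in B$, we have $\dot x_a=x_a(\dot Q_a-\dot\nu)$. For $a\notin B$, the nonnegative function $x_a-(1-\delta)p_a$ is at a minimum, so $\dot x_a=(1-\delta)\dot p_a=-\delta x_a$. Summing over $a$,
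$$\dot\nu\sum_{a\in B}x_a=\sum_{a\in B}x_a\dot Q_a-\delta\sum_{a\notin B}x_a .$$

Lemma 1 now gives $-\dot\nu\le R/8+1$. Therefore, almost everywhere,
$$\dot\theta_a=\dot Q_a-\dot\nu-\xi_a\le R/4+2-e^{\theta_a}.$$
Boundedness in backward time forces $e^{\theta_a}\le R/4+2$. Thus $R\le R/4+2$, and so $R\le 8/3$.

The function $(\log r)/(r-1)$ is decreasing and exceeds $1/2$ at $r=3$. Consequently,
$$\langle\xi,\log r\rangle\ge\tfrac12\|\xi\|^2 .\tag{9}$$

*Step 3: There is a locally Lipschitz function $V_0$ such that, almost everywhere along solutions in $\Lambda$,*
$$\dot V_0\le-\tfrac{13}{32}\|\xi\|^2+3\|\xi\|\|b\| .\tag{10}$$

For the potential type, take $V_0=\langle1,\log p\rangle-\Phi(p)$. By (5),
$$\dot V_0=\langle\xi,\log p-u(p)\rangle=\langle\xi,b-\theta\rangle .$$
In each component, either $\theta=\log r$, or $\theta<\log r$ and $\xi=-\delta$. Hence $\xi\theta\ge\xi\log r$, and (9) gives (10).

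For the zero-sum type, take
$$V_0=\langle1,\psi(\theta)\rangle,\qquad \psi(v)=\int_0^v\big(\max\{1-\delta,e^s\}-1\big)\,ds .$$
Then $\psi'(\theta)=\xi$. We also have $\langle\xi,\dot\nu\rangle=0$, and $\langle\xi,\ell\rangle=0$ by (6). Therefore
$$\dot V_0=\langle\xi,\psi(\theta)\rangle+\langle\xi,\dot Q-\dot\nu-\xi\rangle=\langle\xi,\psi(\theta)-\xi\rangle+\langle\xi,g-rb\rangle .$$
Where $\theta=\log r$, we have $\psi(\theta)-\xi=-\log r$. Where $\theta<\log r$, we have $\psi(\theta)-\xi\ge-\log r$ and $\xi<0$. The first term on the right is thus at most $-\langle\xi,\log r\rangle$. Now (8), (9) and $r\le3$ give (10).

*Step 4: Convergence.*

By (7) and (8), taking into account that the norm depends on $p$,
$$\frac{d}{dt}\|b\|^2=-\langle(r+1)b,b\rangle+2\langle b,g\rangle\le-\tfrac32\|b\|^2+\tfrac3{16}\|\xi\|\|b\| .$$
Hence $V=V_0+16\|b\|^2$ satisfies
$$\dot V\le-\tfrac{13}{32}\|\xi\|^2+6\|\xi\|\|b\|-24\|b\|^2=-\tfrac1{32}\|\xi\|^2-24\big(\|b\|-\tfrac18\|\xi\|\big)^2 .$$

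The right side is continuous and vanishes only when $\xi=b=0$, that is, at rest points. By Lemma 2 and (F2), $\Lambda$ is a single rest point. So the strategies at $n$ converge to a perturbed equilibrium of the limiting node game. This completes the induction and proves part 1.

Both $p_t(h)$ and $\beta(\bar f_t(h,\cdot))$ tend to the strictly positive vector $\sigma(h)$. Eventually, therefore, $\beta(\bar f_t(h,\cdot))>(1-\delta)p_t(h)$. This proves part 2.

*Step 5: The rate.*

Fix $\gamma\in(0,1/2)$, and suppose inductively that the rate holds below $n$. Then $\rho_k=O(k^{-\gamma})$ in the recursion of Lemma 3. The series $\sum_j\eta_jj^{\gamma-1}$ converges almost surely, so summation by parts gives $\sum_{j>k}\eta_j/j=O(k^{-\gamma})$.

Let $\zeta^*=\lim_k\zeta_k$ and $e_k=\zeta_k-\zeta^*+\sum_{j>k}\eta_j/j$. Then
$$e_{k+1}=e_k+\tfrac1{k+1}\big(DF(\zeta^*)e_k+o(|e_k|)+O(k^{-\gamma})\big).$$
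By Lemma 4, there is a Euclidean norm in which, for large $k$,
$$|e_{k+1}|\le\Big(1-\frac{3}{4(k+1)}\Big)|e_k|+O(k^{-1-\gamma}).$$
Thus $|\zeta_k-\zeta^*|=O(k^{-\gamma})$. Visits to $n$ have positive lower density, so the same rate holds in $t$. Taking a sequence $\gamma\uparrow1/2$ proves part 3. ∎

### C. Proof of Theorem 2

*Part 1.* Choose $\delta$ satisfying (2). Both rules are functions of the history. For a finite history, consider the event that play begins with it, the two rules prescribe the same strategies in all later rounds, and these strategies converge to a perturbed subgame perfect equilibrium.

There are countably many finite histories. By Theorem 1, one of these events has positive probability under $\bar\Sigma^{1,\delta}$. Given its initial history, the two rules assign the same probability to every finite continuation along which their prescriptions agree. Hence they assign the same conditional probability to the event. Every finite history has positive probability under $\bar\Sigma^1$, and the claim follows.

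*Part 2.* We use backward induction and Lemma 3 with $\delta=1$. At a node with one mover, $u$ is constant, so the only solution of (4) in $\Lambda$ is $Q=u$, $p=\beta(u)$.

Consider a node with two movers, and write $j$ for the opponent of $i$. Let $\pi$ be the profile prescribed by $\sigma$ at the node. Define
$$v^i=\pi^i\cdot u^i(\pi),\qquad c_i(x)=(x^i-\pi^i)\cdot\log\pi^i,$$
$$D_i=\pi^i\cdot\log(\pi^i/x^i),\qquad T_i=\tfrac12|x^i-\pi^i|_1 .$$
The game is zero-sum, and $u^j(\pi)-\log\pi^j$ is constant across moves. Hence $v^1+v^2=0$ and
$$\pi^i\cdot u^i(x)=-x^j\cdot u^j(\pi)=v^i-c_j(x).$$

With $\Gamma_i=\sum_ae^{Q^i_a}$, equation (4) gives the identity
$$\frac d{dt}\big(p^i_ae^{-Q^i_a}\big)=-p^i_ae^{-Q^i_a}+\frac{1+Q^i_a-u^i_a(x)}{\Gamma_i}.\tag{11}$$
Set
$$W_i=\exp(v^i-\pi^i\cdot\log\pi^i)\sum_a\pi^i_ap^i_ae^{-Q^i_a},\qquad S=p^1\cdot Q^1+p^2\cdot Q^2 .$$
Then $\dot S=-S$. Averaging (11) with weights $\pi^i$ and then using $1+s\le e^s$ gives
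$$\dot W_i+W_i\le e^{c_j(x)-D_i}.$$
Jensen's inequality with weights $p^i$ gives
$$\log W_1+\log W_2\ge c_1(p)+c_2(p)-S .$$

Let $E$ denote expectation under any invariant probability measure of the flow on $\Lambda$. Time derivatives have mean zero, so $E[S]=0$, $E[p]=E[x]$ and $E[\dot W_i]=0$. Put $\tilde c_i=c_i(x)-E[c_i(x)]$. The last two displays and the inequality $\log E[W_i]\ge E[\log W_i]$ imply
$$E\big[e^{\tilde c_2-D_1}\big]\,E\big[e^{\tilde c_1-D_2}\big]\ge1 .\tag{12}$$

The hypothesis on $\pi$ gives $|c_j(x)|\le T_j\log2$ and $|\tilde c_j|\le\log2$. The Bretagnolle–Huber inequality [21] states that $e^{-D_i}\le1-T_i^2$. Using also $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$E\big[e^{\tilde c_j-D_i}\big]\le E\big[e^{\tilde c_j}\big]-\tfrac12E[T_i^2]\le1+(\log2)^2E[T_j^2]-\tfrac12E[T_i^2].$$
The two factors in (12) have sum at least $2$, whereas $(\log2)^2<1/2$. Hence $x=\pi$ on the support of the measure. This support is compact and invariant, so by (4) it is the single point $(\pi,u(\pi))$.

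The backward limit set of any solution in $\Lambda$ carries an invariant probability measure, and so contains this point. The point is Lyapunov stable by Lemma 4. A solution that comes arbitrarily close to it in the past must therefore coincide with it. Thus $\Lambda=\{(\pi,u(\pi))\}$, which completes the induction. ∎

### D. Proof of Theorem 3

We use the game of Section IV. We first choose an auxiliary parameter $\kappa>0$, then $\omega$, and finally $J$ and $C$.

*Step 1: The mean equation.*

Index the non-resigning moves by $a,b\in\{+1,-1\}$. Let $p_a,Q_a$ be the frequencies and valuations of player 1, and $q_b,R_b$ those of player 2. Once a resignation has been used, its valuation is $-C$ forever.

For large $J$, let $C$ be the larger root of $JCe^{-C}=2\kappa$, so that $C\to\infty$ as $J\to\infty$. Put $\Gamma_1=\sum_ae^{Q_a}$, $\Gamma_2=\sum_be^{R_b}$, and
$$x_a=\frac{e^{Q_a}}{\Gamma_1},\qquad y_b=\frac{e^{R_b}}{\Gamma_2+2\kappa/C},\qquad g=\frac{2\kappa}{\Gamma_2+2\kappa/C}.$$
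Thus $g$ is the expected payment from resignations. With $X=x_+-x_-$ and $Y=y_+-y_-$, the mean equation is
$$\begin{aligned}\dot p_a&=x_a-p_a,& p_a\dot Q_a&=x_a(\omega aY+g-Q_a),\\ \dot q_b&=y_b-q_b,& q_b\dot R_b&=y_b(-\omega bX-R_b).\end{aligned}\tag{13}$$

We regard (13) as a system on the open subset $\{p>0,\ q>0\}$ of $\mathbb R^8$. It depends smoothly on $1/C$, so an exponentially stable periodic orbit for $1/C=0$ persists for large $J$. In Steps 2–4 we take $1/C=0$.

*Step 2: Slow variables.*

The *fast system* is obtained by keeping only the terms of (13) that are proportional to $\omega$ and dropping that factor. Define
$$L_1=\log\sum_ap_ae^{-Q_a},\qquad L_2=\log\sum_bq_be^{-R_b},\qquad S=p\cdot Q+q\cdot R .$$
Write $Q_\pm=c_1\pm\theta_1$ and $R_\pm=c_2\pm\theta_2$, so that $X=\tanh\theta_1$ and $Y=\tanh\theta_2$. The calculation behind (11) gives
$$\dot L_1=-1+\frac{2(1+c_1-g)}{\Gamma_1e^{L_1}},\qquad \dot L_2=-1+\frac{2(1+c_2)}{\Gamma_2e^{L_2}},\qquad \dot S=g-S .\tag{14}$$

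No $\omega$ appears here, so the fast system conserves the seven components of $v=(p,q,L_1,L_2,S)$. It also satisfies
$$\theta_1'=\frac12\Big(\frac{x_+}{p_+}+\frac{x_-}{p_-}\Big)Y,\qquad \theta_2'=-\frac12\Big(\frac{y_+}{q_+}+\frac{y_-}{q_-}\Big)X .\tag{15}$$

When $p_a=q_b=1/2$ for all $a,b$, we have $L_i=\log\cosh\theta_i-c_i$ and $S=c_1+c_2$. Hence
$$H:=L_1+L_2+S=\log\cosh\theta_1+\log\cosh\theta_2 .$$
In this case (15) reads $\theta_1'=\tanh\theta_2$, $\theta_2'=-\tanh\theta_1$. For $H>0$, its orbit is a closed curve around the origin, along which the clockwise polar angle $\alpha$ has positive derivative.

The variables $(p,q,L_1,L_2,\theta_1,\theta_2)$ are global coordinates, and on this curve $S$ has positive radial derivative in $(\theta_1,\theta_2)$. By the implicit function theorem, $(v,\alpha)$ are smooth coordinates near the orbit. In particular, all nearby fast orbits are closed.

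*Step 3: The averaged system.*

Let $\bar F(v)$ be the time average of $\dot v$ over the fast orbit labeled by $v$. By (15), $Y$ is the time derivative of a function of $\theta_1$ along this orbit, so it has mean zero. The same holds for $X$. For all nearby $v$, the averaged frequencies therefore obey
$$\dot p_a=\tfrac12-p_a,\qquad \dot q_b=\tfrac12-q_b .\tag{16}$$

At $p_a=q_b=1/2$, we have $\Gamma_ie^{L_i}=2\cosh^2\theta_i$ and $g=\kappa e^{L_2}\operatorname{sech}^2\theta_2$. Denoting time averages by a bar, define
$$\mu(H)=\overline{\operatorname{sech}^2\theta_1},\qquad d(H)=\frac{1-\overline{(1+\log\cosh\theta_1)\operatorname{sech}^2\theta_1}}{\mu(H)} .$$
By quarter-turn symmetry, $\theta_2$ gives the same averages. Since $\operatorname{sech}^2\theta_1\operatorname{sech}^2\theta_2=e^{-2H}$, the average of (14) is
$$\begin{aligned}\dot L_1&=-\mu\,(L_1+d)-\kappa e^{L_2-2H},\\ \dot L_2&=-\mu\,(L_2+d),\\ \dot S&=\kappa\mu e^{L_2}-S .\end{aligned}\tag{17}$$

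We need the behavior of $\mu$ and $d$ for large $H$. On a quarter of the orbit, substitute $\tanh\theta_1=\sqrt{1-e^{-2H}}\sin\varphi$. Then
$$\operatorname{sech}\theta_1=D:=\big(\cos^2\varphi+e^{-2H}\sin^2\varphi\big)^{1/2},$$
and the time element is $d\varphi/D$. Let $P_0$, $P_1$, $P_2$ be the integrals of $1/D$, $D$, $-D\log D$ over $[0,\pi/2]$, respectively. Then
$$\mu=P_1/P_0,\qquad d=(P_0-P_1-P_2)/P_1 .$$

From now on, primes denote derivatives in $H$. We have $e^{-H}\le D\le1$ and $|D'|\le e^{-H}$. As $H\to\infty$, it follows that $P_1\to1$, $P_2=O(1)$, $P_0=O(e^H)$, and $P_1',P_2'=O(He^{-H})$. The classical formula for the derivative of the complete elliptic integral of the first kind gives
$$P_0'=\frac{P_1-e^{-2H}P_0}{1-e^{-2H}}\to1 .$$
Consequently $P_0\sim H$, and
$$\mu\sim1/H,\qquad \mu'/\mu\sim-1/H,\qquad d\sim H,\qquad d'\to1 .\tag{18}$$

*Step 4: A stable periodic orbit.*

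For large $H$, set
$$S=\frac{H+2d}{1-e^{-2H}/\mu^2},\qquad \kappa=\frac{Se^d}{\mu},\qquad L_2=-d,\qquad L_1=-d-\frac{Se^{-2H}}{\mu^2}.$$
Then $\kappa>0$, $L_1+L_2+S=H$, and $S\sim3H$. Substitution shows that this is a rest point of (17).

Put $\phi=\mu d'$ and $\chi=S\mu'/\mu$. Up to entries of size $O(H^2e^{-2H})$, the Jacobian of (17) in $(L_1,L_2,S)$ at this point, with $\kappa$ fixed, is
$$\begin{pmatrix}-\mu-\phi&-\phi&-\phi\\-\phi&-\mu-\phi&-\phi\\ \chi&S+\chi&\chi-1\end{pmatrix}.$$
The characteristic polynomial of this matrix is
$$(s+\mu)\Big[s^2+(1-\chi+\mu+2\phi)s+(\mu+2\phi)(1-\chi)+\phi(S+2\chi)\Big].$$

By (18), $\phi\to0$, $\chi\to-3$ and $\phi S\to3$. The neglected entries change the coefficients by exponentially small amounts. The exact characteristic polynomial $s^3+a_2s^2+a_1s+a_0$ therefore satisfies
$$a_2\to4,\qquad a_1\to3,\qquad Ha_0\to3 .$$
For large $H$, all coefficients are positive and $a_2a_1>a_0$. By the Routh–Hurwitz criterion, all roots have negative real part. In view of (16), the full Jacobian $D\bar F$ at this rest point $v^*$ is block triangular, so its eigenvalues have negative real parts too.

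Fix such an $H$ with $\sqrt{1-e^{-2H}}>1-2\epsilon$. This fixes $\kappa$.

In the coordinates $(v,\alpha)$, the expression for $\dot v$ does not involve $\omega$, while $\dot\alpha=\omega\Omega(v,\alpha)+\Theta(v,\alpha)$ with smooth $\Omega>0$ and $\Theta$. Using $\alpha$ as the independent variable, the return map after one turn is
$$v\mapsto v+\omega^{-1}T(v)\bar F(v)+O(\omega^{-2}).$$
Here $T(v)>0$ is the period of the fast orbit, and the error estimate holds in $C^1$ near $v^*$.

For large $\omega$, the implicit function theorem gives a fixed point $v^*+O(\omega^{-1})$. The derivative of the return map there is $\mathrm{Id}+\omega^{-1}T(v^*)D\bar F(v^*)+O(\omega^{-2})$, whose spectral radius is less than one. We thus obtain an exponentially stable periodic orbit, which approaches the fast orbit labeled $v^*$ as $\omega\to\infty$.

On that fast orbit, $X=2x_+-1$ attains the values $\pm\sqrt{1-e^{-2H}}$. Fix $\omega$ large, and then $J$ large. The original system (13) then has an exponentially stable periodic orbit on which $x_+$ takes values below $\epsilon$ and above $1-\epsilon$.

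*Step 5: The learning process reaches the orbit.*

Condition on an initial history that contains every joint move. From then on, $\zeta=(p,q,pQ,qR)$ satisfies (3) with $\rho_k=0$ and bounded martingale noise. Its mean field is (13), written in these coordinates.

There is a fixed linear map $\mathcal L$ that sends the empirical distribution of joint moves to $\zeta$. The mean equation has the form $\dot\zeta=\mathcal L\Pi(\zeta)-\zeta$, where $\Pi(\zeta)$ is the current distribution of the joint move, resignations included. Every periodic solution therefore satisfies
$$\zeta(0)=\mathcal L\int_{-\infty}^0e^s\,\Pi(\zeta(s))\,ds .$$

The integral is a probability distribution on joint moves. It can be approximated arbitrarily well by the empirical distributions of arbitrarily long extensions of the initial history, and each such extension has positive probability under $\bar\Sigma^1$. By (F3), with positive probability the set of limit points of the process is the periodic orbit of Step 4. On this event, $\liminf_t x_t<\epsilon$ and $\limsup_t x_t>1-\epsilon$. ∎
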